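# Unified Momentum Learns Tensor PCA from $\tilde O(d^{k/2})$ Examples, While Multi-Pass SGD, Heavy Ball and Nesterov Need $\tilde\Omega(d^{k-1})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is widely believed to improve generalization in non-convex learning. Yan, Yang, Li, Lin and Yang (2018) placed the stochastic gradient (SG), stochastic heavy-ball (SHB) and stochastic Nesterov (SNAG) methods in one family, SUM, with a free parameter $s$, and compared upper bounds on their stability. This paper compares the numbers of examples that the methods actually need. The problem is tensor PCA of order $k\ge4$ in dimension $d$ with a homogeneous loss, and the methods may make polynomially many passes over the data. We prove that SG, SHB and SNAG need $d^{k-1}$ examples, up to logarithmic factors, for every constant step size. In contrast, with a large $s$, the last iterate of unmodified SUM learns from $\tilde O(d^{k/2})$ examples, the conjectured limit for all polynomial-time algorithms. Momentum can therefore reduce sample complexity polynomially, but on this problem only outside the range of the classical variants.

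## 1 Introduction

The momentum methods of Polyak (1964) and Nesterov (1983) were designed to speed up convex optimization. Their stochastic versions are now routine in non-convex learning, where test error is the quantity of interest. Yan et al. (2018) introduced stochastic unified momentum (SUM) to study them together. They argued that the benefit of momentum lies in generalization rather than in training speed.

That argument compares upper bounds, so it leaves three questions open. (i) Can a momentum method learn from a sample on which SG fails, however its step size and stopping time are tuned? (ii) How large can the gain be? (iii) Which values of $s$ produce it?

We answer these questions for tensor PCA, a standard model of high-dimensional non-convex learning.

- For any fixed momentum constant and a suitably large $s$, SUM reaches excess risk $O(d/n)$ from $n=\tilde O(d^{k/2})$ examples. It uses constant parameters and one example per step. There is no injected noise, explicit smoothing, output averaging or post-processing.
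- For $d^2\le n\le d^{k-1}/\mathrm{polylog}(d)$, the iterates of SG, SHB and SNAG remain essentially uncorrelated with the signal. This holds for every step size and any polynomial number of steps.
- The exponent $k-1$ is tight for these three methods, and beating it at a fixed momentum constant requires a polynomially large $s$.

## 2 More Related Work

Stability analysis of SG is due to Hardt et al. (2016). For convex losses, Attia and Koren (2021) showed that Nesterov's method can be exponentially unstable. Lei et al. (2026) proved stability bounds for stochastic momentum with small steps. Jelassi and Li (2022) constructed a data model on which full-batch momentum generalizes better than gradient descent.

Tensor PCA was introduced by Richard and Montanari (2014). Spectral methods succeed with about $d^{k/2}$ examples (Hopkins et al., 2016), and low-degree lower bounds indicate that this is optimal in polynomial time (Kunisky et al., 2019). Online SG has threshold $d^{k-1}$ (Ben Arous et al., 2021). Ben Arous et al. (2020) found the same exponent for Langevin dynamics, with a lower bound based on free energy wells. We know of no earlier lower bound with this exponent for randomly initialized SG making polynomially many passes.

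Explicit smoothing closes the gap (Anandkumar et al., 2017; Biroli et al., 2020; see Damian et al., 2023, for single-index models). The work closest to our upper bound is Wei et al. (2026). They combine injected Brownian noise and time averaging with an eigenvector computation or a second training stage. They conjecture that minibatch noise can replace the injected noise, and identify its dependence on the data as an obstacle. We overcome that obstacle for the last iterate of SUM. We do not address their conjecture for projected, averaged SG.

Several ideas are borrowed. Tying a noisy iterate to a slow center appears in Zhang et al. (2015) and Chaudhari et al. (2017). Our decoupling by random permutations adapts Hoeffding (1963). Steering one run along another is a form of asymptotic coupling (Hairer et al., 2011). Likelihood ratios for adaptive Gaussian queries were used by Simchowitz et al. (2018).

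Section 3 gives the setting, Section 4 rewrites SUM, and Section 5 states the results. The proofs are in the appendices.

## 3 The Learning Problem and the Methods

### 3.1 Notations and Setup

Fix $k\ge4$ and a unit vector $\theta\in\mathbb R^d$, and let $\Theta=\theta^{\otimes k}$. The examples are $Y_i=\Theta+W_i$, $i=1,\dots,n$. The $W_i$ are independent standard Gaussian elements of the space of symmetric $k$-tensors with the Frobenius inner product. Their mean is $\bar W$. We write $Y[x^j]$ for the contraction of $Y$ with $j$ copies of $x$, and $\|\cdot\|$ for operator norms.

The loss is
$$\ell(x,Y)=-Y[x^k]/|x|^{k-1}.$$
On the unit sphere this is the negative log-likelihood up to a constant. Since SUM is unconstrained, we use its Lipschitz, degree-one homogeneous extension. Let $H(x)=-\frac1n\sum_i\ell(x,Y_i)$.

Write $\hat x=x/|x|$, $x^\parallel=\langle\theta,x\rangle$, $x^\perp=x-x^\parallel\theta$ and $m(x)=\hat x^\parallel$. A model is judged by its direction, whose excess population risk is
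$$\mathcal E(x)=1-m(x)^k.$$

With $e=\hat x$ and $m=m(x)$, the negative gradient is
$$A_xY=kY[e^{k-1}]-(k-1)Y[e^k]\,e.$$
It satisfies
$$A_x\Theta=km^{k-1}\theta-(k-1)m^ke,\qquad A_xW_i\sim N\big(0,\;kI-(k-1)ee^\top\big).\tag{1}$$
Also $|A_xY-A_{x'}Y|\le C\|Y\|\,|\hat x-\hat x'|$ and $|\hat x-\hat x'|\le2|x-x'|/|x|$.

Throughout, $d\to\infty$, $d^2\le n\le d^k$, and
$$L=\log d,\qquad\delta=\sqrt{d/n},\qquad\varrho=d^{-1/4},\qquad\lambda=d^{-(k-2)/2}.$$
Constants $c,C>0$ depend only on the quantities fixed in each theorem, and never on its exponent $C_*$. We write $a\prec b$, or $a=O_\prec(b)$, for $|a|\le L^Cb$. "W.o.p." means with probability $1-d^{-\omega(1)}$.

### 3.2 Stochastic Momentum Methods

Draw independent uniform indices $i_t$ and let $G_t=A_{x_t}Y_{i_t}$. For $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, SUM is
$$y_{t+1}=x_t+\alpha G_t,\qquad y^s_{t+1}=x_t+s\alpha G_t,\qquad x_{t+1}=y_{t+1}+\beta(y^s_{t+1}-y^s_t),$$
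with $y_0^s=x_0$. The values $s=0$, $1$ and $1/(1-\beta)$ give SHB, SNAG and SG.

We draw $x_0$ uniformly from the sphere of radius $\varrho/2$. The radius is only a normalization, since scaling $x_0$ and $\alpha$ together scales the whole run. If an iterate is zero, its direction is taken to be $\hat x_0$.

## 4 A Two-Scale View of Stochastic Momentum Methods

**Lemma 1.** *Let $\eta=\alpha/(1-\beta)$, $\kappa=\alpha(1+\beta s)$, $z_t=(x_t-\beta y_t^s)/(1-\beta)$ and $u_t=x_t-z_t$. Then $z_0=x_0$ and*
$$z_{t+1}=z_t+\eta G_t,\qquad x_{t+1}=\beta x_t+(1-\beta)z_t+\kappa G_t,\qquad u_{t+1}=\beta u_t+(\kappa-\eta)G_t.$$
*Consequently $|u_t|\le\eta\beta\,\big|s-\frac1{1-\beta}\big|\max_{j<t}|G_j|$.*

**Remark.** The first recursion is from Lemma 1 of Yan et al. For SHB, SNAG and SG we have $\kappa\le\eta$. For large $s$ we have $\kappa\gg\eta$, so the iterate moves rapidly around a slow center $z_t$. The center then responds to an average of gradients over a wide region.

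## 5 Generalization Analysis of SUM

### 5.1 Main results

**Theorem 1 (large $s$).** *Fix $k\ge4$ and $\beta\in(0,1)$. There is $C_*$ such that the following holds for $d^{k/2}L^{C_*}\le n\le d^{k-1}$. Choose $\alpha$, $s$ and $T$ by*
$$\eta=d^{-k/2-2},\qquad\kappa=\sqrt{(1-\beta^2)/(kd)},\qquad T=\lceil d^{k+1}L^2\rceil.$$
*Then $\mathcal E(x_T)\le Cd/n$ with probability $1-o(1)$.*

**Theorem 2 (classical variants).** *Fix $k\ge4$ and an integer $B\ge k$, and let $T=d^B$. There is $C_*$ such that the following holds for $d^2\le n\le d^{k-1}L^{-C_*}$. Let $\alpha,\beta,s$ be arbitrary, possibly depending on $d$ and $n$, subject to*
$$\beta\,\Big|s-\frac1{1-\beta}\Big|\le\sqrt{n/d}.\tag{2}$$
*Then, with probability $1-o(1)$, $|m(x_t)|\le2L/\sqrt d$ for all $t\le T$. In particular, $\min_{t\le T}\mathcal E(x_t)=1-o(1)$.*

**Remark.** Condition (2) always holds for SG. It holds for every $s\in[0,1/(1-\beta)]$ when $1-\beta\ge\sqrt{d/n}$. Theorem 1 uses $s\asymp d^{(k+3)/2}$. For example, when $k=4$ the theorems separate $d^2$ from $d^3$ examples.

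The failure in Theorem 2 is caused by the sample size, as the next result shows.

**Proposition 1.** *Fix $k\ge4$, $\beta$ and $s$. If $d^{k-1}L^{C_*}\le n\le d^k$ with $C_*$ large, then for a suitable $\alpha$ and polynomial $T$ we have $\mathcal E(x_T)\le Cd/n$ with probability at least $1/2-o(1)$.*

### 5.2 The Two Mechanisms

Theorem 1 rests on a description of the drift of the center. Let $w=\lceil L^2\rceil$, and let $\mathbb E_t$ condition on the sample and on the run up to $x_t$. Put
$$D_t=\mathbb E_t\nabla H(x_{t+w+1}),\qquad S_t=\mathbb E_t\,m(x_{t+w+1})^{k-1},\qquad\mu_t=|z_t^\parallel|+d^{-1/2}.$$

**Proposition 2.** *In the setting of Theorem 1 there is a random vector field $N$, independent of $x_0$ and with rotation-invariant law, such that the following hold with probability $1-o(1)$.*

*(a) $|N(0)|\prec\delta\varrho^{k-1}$. The Lipschitz constant of $N$ is $O_\prec(\delta\varrho^{k-2})$ on $\{|z|\le\varrho\}$ and $O_\prec(\delta)$ on $\{|z|\le1\}$.*

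*(b) If $|z_t|\le1$, then $D_t=N(z_t)+kS_t\theta+O_\prec(\mu_t^k)$.*

*(c) If $|z_t|\le1$ and $|z_t^\parallel|\ge L^2/\sqrt d$, then $S_t/(z_t^\parallel)^{k-1}\ge c$. If $|z_t|\le\varrho$ and $|z_t^\parallel|\le L^2/\sqrt d$, then, with $g\sim N(0,1)$,*
$$S_t=\mathbb E_g(z_t^\parallel+g/\sqrt d)^{k-1}+O_\prec(d^{-k/2}).$$

Theorem 2 rests on the *null run*, in which every $Y_i$ is replaced by $W_i$.

**Proposition 3.** *In the setting of Theorem 2, rescale so that $\eta=1$, and let $t_1=\lceil nL^{14}\rceil$. With probability $1-o(1)$ the null run satisfies the following for all $t_1\le t\le T$.*

*(a) $|z_t|\ge c\delta t/L$.*

*(b) $\operatorname{dist}(x_t,E)\prec\sqrt{dt}$ for a single subspace $E$ with $\dim E\prec1$, constructed equivariantly under rotations.*

**Remark.** The classical methods fit the noise, and this makes their norm grow almost linearly. They then explore only polylogarithmically many directions, too few to detect the signal.

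**More Discussion.** Both thresholds have a stability interpretation. The signal needs total step length about $1/\lambda$ to emerge. The noise field has Lipschitz constant $\delta$ for SG on the unit sphere, and about $\delta\varrho^{k-2}$ for the center when $s$ is large. The products $\delta/\lambda$ and $\delta\varrho^{k-2}/\lambda$ equal one at $n=d^{k-1}$ and $n=d^{k/2}$, respectively.

Theorem 2 uses homogeneity and a constant step size. It makes no claim about projection, weight decay or schedules. The case $k=3$ is not covered, and the iteration count in Theorem 1 is not optimized.

## 6 Conclusion

On tensor PCA, SHB and SNAG have the same sample exponent as SG, even with polynomially many passes. Taking the free parameter of SUM far beyond its SG value lowers the exponent from $k-1$ to $k/2$. The claim that momentum can help generalization therefore holds in a strong form, for a part of the family that the three classical methods do not reach.

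## A Proof of Lemma 1

The updates give $x_{t+1}-\beta y^s_{t+1}=x_t-\beta y^s_t+\alpha G_t$, which is the recursion for $z$. They also give $x_{t+1}=x_t+\beta(x_t-y_t^s)+\kappa G_t$, where $\beta(x_t-y^s_t)=(1-\beta)(z_t-x_t)$. Subtracting gives the recursion for $u$. The final bound follows from $\kappa-\eta=\alpha\beta(s-\frac1{1-\beta})$. ∎

## B Regularity of the Sample

We repeatedly use two facts. A ball of polynomial radius in $\mathbb R^{O(d)}$ has a net of mesh $e^{-CL^j}$ and logarithmic size $O(dL^j)$. A random vector $v$ with rotation-invariant law satisfies $|v^\parallel|\le L|v|/\sqrt d$ w.o.p.

**Lemma 2.** *With or without the signal, the following hold w.o.p. for all unit vectors $e$.*

- *(D1) $\max_i\|Y_i\|\le C\sqrt d$ and $\|\bar W\|\le C\delta$.*
- *(D2) The covariance $\Sigma_e$ of $A_eY_i$ under a uniform index satisfies $\|\Sigma_e-kI+(k-1)ee^\top\|=o(1)$.*
- *(D3) $\sum_i(|(A_eY_i)^\parallel|-L)_+^2\le dL^2$.*
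- *(D4) With $\kappa$ as in Theorem 1 and $r_0=\frac12\sqrt{1-\beta^2}$, for every $|v|\le d$ at most $CL^2$ indices satisfy $|v+\kappa A_eY_i|\le r_0$.*

*Proof.* A net of constant mesh gives $\mathbb P(\|W_i\|>C\sqrt d)\le e^{-d}$, hence (D1). For fixed $e$, the Gaussian sample covariance has error at most $CL\delta$, except with probability $e^{-dL^2}$.

For fixed $e$ and $v$, consider the square roots of the sum in (D3) and of
$$\kappa^{-2}\sum_i\big(\tfrac32r_0-|v+\kappa A_eY_i|\big)_+^2.$$
Both are $\sqrt k$-Lipschitz functions of $(W_i)$, and both vanish w.o.p. by (1). Gaussian concentration bounds each by $L\sqrt d/2$, except with probability $e^{-cdL^2}$.

A net of mesh $d^{-2k}$, together with (D1), makes these estimates uniform. Each index counted in (D4) contributes at least $cd$ to the displayed sum. ∎

## C Proof of Proposition 2

By (D1) and Lemma 1, $|u_t|\le C$. Over $w+1$ steps the center moves by at most $Cw\eta\sqrt d\le d^{-k/2}$. Also $1/n\le d^{-k/2}\le\mu_t^k$ and $\delta\le\varrho^{k-2}$.

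**Step 1: moments.** Unroll the recursion for $u^\parallel$ and split each increment at level $L$. By (D3) and Minkowski's inequality, for $w/2\le j\le w+1$,
$$|x_{t+j}^\parallel-z_t^\parallel|\le CL/\sqrt d+E_j,\qquad\mathbb E_tE_j^p\prec1/n\quad(2\le p\le k).\tag{3}$$
Suppose $|z_t|\le1$. By (D4), all of $x_{t+1},\dots,x_{t+w+1}$ have norm in $[r_0,C]$, except with conditional probability $O_\prec(1/n)$. Hence, for the same $j$ and $p$,
$$\mathbb E_t|m(x_{t+j})|^p\prec\mu_t^p.\tag{4}$$

If $|z_t^\parallel|\ge L^2/\sqrt d$, then $m(x_{t+w+1})/z_t^\parallel\ge c$ unless $E_{w+1}>|z_t^\parallel|/4$. That event has probability $o(1)$ and contributes $O_\prec(1/n)$ to $S_t$. This proves the first part of (c).

**Step 2: a chain with a frozen center.** Attach an independent $g_i\sim N(0,I_d)$ to each example, and put $\omega_i=(W_i,g_i)$. Choose smooth radial functions with $\chi^2+\bar\chi^2=1$, where $\chi=0$ for $|x|\le r_0/2$ and $\chi=1$ for $|x|\ge r_0$. Define
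$$\Gamma(x,\omega)=\chi(x)A_xW+\bar\chi(x)\sqrt k\,g,\qquad\Phi_z(x,\omega)=\beta x+(1-\beta)z+\kappa\Gamma(x,\omega).$$

The *fresh chain* iterates $\Phi_z$ with a new independent $\omega$ at every step. By (1), it can be realized with independent standard Gaussian vectors $\xi_j$ as
$$X_{j+1}=\beta X_j+(1-\beta)z+\kappa\big(\sqrt kI-M(X_j)\big)\xi_j,$$
where $M(x)=\big(\sqrt k-\sqrt{k-(k-1)\chi(x)^2}\big)\hat x\hat x^\top$ is $C$-Lipschitz in Frobenius norm. Let $\bar\beta=(1+\beta)/2\ge\beta+C\kappa$. Two chains that use the same $\xi_j$ satisfy
$$\|X_j-X_j'\|_{L^2}\le\bar\beta^j|X_0-X_0'|+2|z-z'|.\tag{5}$$
W.o.p., $M(X_j)\xi_j$ equals $X_j$ times a scalar of size $O_\prec(1)$. Unrolling from $X_0=0$ with $|z|\le1$ therefore gives, w.o.p.,
$$X_w=z+\xi/\sqrt d+r,\qquad|r|\prec d^{-1/2},\qquad|r^\parallel|\prec d^{-1/2}(|z^\parallel|+d^{-1/2}),\tag{6}$$
where $\xi\sim N(0,I_d)$.

From now on, condition every $\omega$ on $\|W\|+|g|\le C\sqrt d$, which fails with probability at most $2e^{-d}$. The unconditioned $w$-step maps have Lipschitz constants with $L^2$ norm at most $C^w$. So the conditioning introduces only errors of order $e^{-d/3}$, which we omit. The map $\Phi$ now has bounded first and second derivatives. It preserves $\mathcal D=\{|x|\le R,\ |z|\le1\}$ for a large constant $R$.

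**Step 3: replacing fresh examples by blocks of data.** Take $w$ disjoint blocks, each of $\lfloor n/(2w)\rfloor$ examples. Let $P$ and $P_j$ average $V(\Phi_z(x,\omega),z)$ over a fresh $\omega$ and over block $j$, respectively. For a function $U(x)$, set
$$U_w=U,\qquad U_j=P_jU_{j+1},\qquad\bar U=P^wU.$$

**Lemma 3.** *Let $U$ be scalar or $\mathbb R^d$-valued and independent of the blocks. Suppose $|U|\le a$, $\|\nabla U\|\le b$ and $\|\nabla^2U\|\le d$, with $d^{-k}\le a,b\le1$. With probability at least $1-e^{-d}$, on $\mathcal D$,*
$$\|\nabla_xU_j\|\le5b\bar\beta^{w-j},\qquad\|\nabla_zU_0\|\le5b,$$
$$|U_0-\bar U|\prec\delta a,\qquad\|\nabla_z(U_0-\bar U)\|\prec\delta b.$$

*Proof.* Define
$$[V]_j=\sup_{\mathcal D}\max\{\bar\beta^{j-w}\|\nabla_xV\|,\ \|\nabla_zV\|\}.$$
Extending $V$ outside $\mathcal D$ by projection and applying (5) gives $[P^{i-j}V]_j\le4[V]_i$ for $j\le i$.

The function $U_{j+1}$ is independent of block $j$, and its first two derivatives are at most $e^{L^3}$. Apply Hoeffding's inequality to values and directional derivatives, on a net of points and directions with mesh $e^{-L^4}$. Except with probability $e^{-d}$, for every $j$,
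$$[(P_j-P)U_{j+1}]_j\le L^4\delta[U_{j+1}]_{j+1}+e^{-L^2},\qquad|(P_j-P)U_{j+1}|\le L^4\delta a+e^{-L^2}.$$
Now use the identity
$$U_j=P^{w-j}U+\sum_{i=j}^{w-1}P^{i-j}(P_i-P)U_{i+1}.$$
Since $wL^4\delta=o(1)$, backward induction gives $[U_j]_j\le5b$. The identity at $j=0$ gives the remaining two bounds. ∎

**Step 4: construction of $N$.** Form the blocks using a uniform permutation $\pi$. Let $\bar W^\pi$ be the mean noise of the remaining examples, of which there are at least $n/2$. Apply Lemma 3 to $U^\pi(x)=\chi(x)A_x\bar W^\pi$, with $a=b=C\delta$. Define
$$N(z)=\Big(1-\frac wn\Big)\mathbb E_\pi U_0^\pi(0,z)+N_0(z),\qquad N_0(z)=\frac1n\sum_{j<w}\mathbb E\big[\chi(X_w)A_{X_w}W^{(j)}\big].$$
In $N_0$, $X$ is the fresh chain from $0$ and $W^{(j)}$ is the tensor it uses at step $j$. The construction is equivariant under rotations and does not involve $\theta$.

By symmetry, $N_0(0)=0$. To compare two centers, share $\omega$ at step $j$, which is a $C$-Lipschitz step, and use the coupling (5) at the other steps. This shows that $N_0$ has Lipschitz constant at most $Cw\sqrt d/n\prec\delta^2$.

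Fix $|z|\le\varrho$ and unit vectors $v,v'$. Differentiating along the coupling (5) gives
$$\langle v,\nabla_z\bar U^\pi(0,z)v'\rangle=\big\langle\bar W^\pi,\ \mathbb E[Q\otimes\hat X_w^{\otimes(k-2)}]\big\rangle$$
for a random matrix $Q$ with $\mathbb E\|Q\|_F^2\le C$. This is a centered Gaussian variable. With tildes denoting an independent copy, its variance is at most
$$\frac2n\,\mathbb E\big[\langle Q,\tilde Q\rangle\langle\hat X_w,\hat{\tilde X}_w\rangle^{k-2}\big]\prec\frac{\varrho^{2(k-2)}}n,$$
because (6) makes the last inner product $O_\prec(\varrho^2)$. The net from Lemma 3 then gives $\|\nabla_z\bar U^\pi(0,z)\|\prec\delta\varrho^{k-2}$ throughout $|z|\le\varrho$.

For each $\pi$ these bounds fail with probability at most $e^{-d/2}$. By Markov's inequality, w.o.p. they fail for at most a fraction $e^{-d/4}$ of the permutations. Those permutations are negligible, because all the derivatives involved are at most $e^{L^3}$. Lemma 3 now gives both Lipschitz bounds in (a).

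Integrating over $\bar W^\pi$ in the same way gives
$$\mathbb E|U_0^\pi(0,0)|^2\le C\delta^2\,\mathbb E|\langle\hat X_w,\hat{\tilde X}_w\rangle|^{k-1},$$
where $X$ and $\tilde X$ now follow two independent paths through the blocks. The paths share an example with probability $O_\prec(1/n)$. Otherwise, after averaging over the data, they are independent fresh chains. Hence $\mathbb E|N(0)|^2\prec\delta^2\varrho^{2(k-1)}$, and Markov's inequality completes (a).

**Step 5: comparison with the run.** Put $z=z_t$. From $(x_{t+1},z_{t+1})$, run the recursions of Lemma 1 for $w$ steps with two changes. Use a uniform tuple of *distinct* indices $l_0,\dots,l_{w-1}$, and replace $A_xY_i$ by $\Gamma(x,\omega_i)+\chi(x)A_x\Theta$. Call the iterates $X_0,\dots,X_w$.

By Step 1 and the probability $O(w^2/n)$ of a repeated index, this process is within total variation $O_\prec(1/n)$ of the real one. It satisfies
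$$|X_{j+1}-\Phi_z(X_j,\omega_{l_j})|\le d^{-k/2}+C\kappa|m(X_j)|^{k-1}.\tag{7}$$

Generate the tuple by drawing $\pi$ and then one uniform index from each block. Given $\pi$, telescope $U_j(X_j,z)$ using Lemma 3 and (7). The errors for $j<w/2$, and the dependence on $X_0$, carry the negligible factor $\bar\beta^{w/2}$. For $j\ge w/2$, use (4). This yields
$$\mathbb E\,U(X_w)=\mathbb E_\pi U_0(0,z)+O_\prec(\mu_t^k).\tag{8}$$

To prove (b), note that
$$\bar W=\Big(1-\frac wn\Big)\mathbb E[\bar W^\pi\mid l_0,\dots,l_{w-1}]+\frac1n\sum_jW_{l_j}.$$
Apply $\chi(X_w)A_{X_w}$ to both sides and take expectations. The first term is handled by (8).

For the second term, $\mathbb E[\chi(X_w)A_{X_w}W_{l_j}]$ is a U-statistic of order $w$ with kernel bounded by $C\sqrt d$. For a scalar kernel bounded by $b$, Hoeffding's inequality bounds the probability of a deviation $\tau$ from the mean by $2\exp(-\lfloor n/w\rfloor\tau^2/(2b^2))$. On a net of starting states and directions with mesh $e^{-L^4}$, this gives a uniform deviation $O_\prec(\sqrt d\,\delta)=O_\prec(1)$.

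The mean of this U-statistic is within $O(\sqrt d\,\kappa)=O(1)$ of the $j$-th expectation in $N_0$. Indeed, the errors in (7) are $O(\kappa)$, and the coupling used for $N_0$ applies. Therefore
$$\mathbb E_tA_{x_{t+w+1}}\bar W=N(z_t)+O_\prec(\mu_t^k).$$
By (1) and (4), the signal contributes $kS_t\theta+O_\prec(\mu_t^k)$. This proves (b).

For the second part of (c), let $\varphi$ be a smooth truncation of the identity, exact up to $3L^2/\sqrt d$ and bounded by $4L^2/\sqrt d$. Take
$$U(x)=\chi(x)\big(\varphi(x^\parallel)/|x|\big)^{k-1}.$$
By (3), replacing $m^{k-1}$ by $U$ costs $O_\prec(1/n)$. Lemma 3 applies with $a\prec d^{-(k-1)/2}$ and $b=1$. Since $\delta\le d^{-1/2}$, (8) gives $S_t=\bar U(0,z)+O_\prec(d^{-k/2})$. Finally, (6) gives $|X_w|=1+O_\prec(d^{-1/2})$ and $X_w^\parallel=z^\parallel+g/\sqrt d+O_\prec(1/d)$ for the fresh chain. Substituting into $\bar U$ proves (c). ∎

## D Proof of Theorem 1

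Let $\tilde z_t=z_0+\eta\sum_{j<t}D_j$. The vectors $G_{j+w+1}-D_j$ are bounded by $C\sqrt d$. They are martingale differences along each residue class modulo $w+2$. The vector Azuma inequality gives, w.o.p.,
$$\max_{t\le T}|z_t-\tilde z_t|\prec\eta\sqrt{Td}\prec1/d.$$

Put $\epsilon=L^{-10}$. For large $C_*$, Proposition 2(a) shows that on $|z|\le\varrho$ the field $N$ is $\epsilon\lambda$-Lipschitz and bounded by $\epsilon\lambda\varrho$. On $\varrho\le|z|\le1$ it satisfies $|N(z)|\le\epsilon|z|^{k-1}$. Define
$$\mathcal C=\{v:|v^\perp|\le kv^\parallel\},\qquad\mu_*=(\lambda\varrho)^{1/(k-1)}.$$
The cone $\mathcal C$ is convex, and $d^{-1/2}\ll\mu_*\ll\varrho$ with polynomial gaps.

**Leaving the equator.** Let $\bar z_0=x_0$ and $\bar z_{t+1}=\bar z_t+\eta N(\bar z_t)$. Then $|\bar z_t-x_0|\le C\epsilon L^2\varrho$ for $t\le T$.

With probability $1-o(1)$, $a=x_0^\parallel$ satisfies $d^{-3/4}/L\le|a|\le d^{-3/4}L$. Each $\bar z_t-x_0$ has rotation-invariant law, so $\bar z_t^\parallel=a(1+o(1))$ for all $t\le T$. For even $k$, choose the sign of $\theta$ so that $a>0$, and put $a'=a$. For odd $k$, put $a'=d^{-1/2}$.

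Let $h_t=\tilde z_t-\bar z_t$, so that $h_0=0$. Suppose $h_t\in\mathcal C$ and $h_t^\parallel\le\mu_*$. Then $|z_t|=(\frac12+o(1))\varrho$ and $z_t^\parallel=h_t^\parallel+a(1+o(1))$. Proposition 2 gives
$$\frac{h_{t+1}-h_t}\eta=kS_t\theta+O(\epsilon\lambda|h_t|)+O_\prec(\mu_t^k),\qquad S_t\ge c\mu_t^{k-2}(a'+h_t^\parallel).$$
Both error terms are $o(S_t)$, because $\mu_t^{k-2}\ge\lambda$ and $\mu_t^2$ is polynomially smaller than $a'+h_t^\parallel$.

So the increment lies in $\mathcal C$, and $a'+h^\parallel$ grows by a factor of at least $1+c\eta\lambda$. After $O(L/(\eta\lambda))=o(T)$ steps we have $\tilde z^\parallel\ge\mu_*/2$ and $|\tilde z^\perp|\le2\varrho/3$.

**Growth.** We show by induction that at all later times
$$D_t\in\mathcal C,\qquad D_t^\parallel\ge c\min(1,z_t^\parallel)^{k-1}.\tag{9}$$
The earlier instances of (9) imply $z_t^\parallel\ge\mu_*/3$ and $|z_t^\perp|\le\frac34\varrho+kz_t^\parallel$.

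First suppose $z_t^\parallel\le d^{-1/(4k)}$. If $|z_t|\le\varrho$, then $|N(z_t)|\le\epsilon\mu_*^{k-1}$. Otherwise $|z_t|\le Cz_t^\parallel$. In both cases $N(z_t)=o((z_t^\parallel)^{k-1})$, and (9) follows from Proposition 2(b,c).

Now suppose $z_t^\parallel>d^{-1/(4k)}$. By (3), $m=m(x_{t+w+1})\ge c\min(1,z_t^\parallel)$, except with conditional probability $O_\prec(d/n)$. For $m>0$, (1) gives
$$(A_x\Theta)^\parallel\ge m^{k-1},\qquad|(A_x\Theta)^\perp|\le(k-1)(A_x\Theta)^\parallel.$$
The exceptional event and the noise $A_x\bar W$ contribute $O_\prec(d^{-1/2})$, which is negligible. This proves (9).

Thus $\tilde z^\parallel$ reaches $1$ within $C\mu_*^{2-k}/\eta=o(T)$ further steps. It follows that $x_T^\parallel\ge c\eta T$.

**Final accuracy.** Let $C_1\ge\sup_t|u_t|+1$ be a constant. While $\tilde z_t^\parallel\le C_1$, we have $|\tilde z_t^\perp|\le C$. If both $\tilde z_t^\parallel$ and $|\tilde z_t^\perp|$ exceed $C_1$, then $x=x_{t+w+1}$ has $m(x)\ge0$ and $\langle x^\perp,\tilde z_t^\perp\rangle\ge0$. By (1), $\langle A_x\Theta,\tilde z_t^\perp\rangle\le0$. So $|\tilde z^\perp|$ increases by at most $C\eta\delta+C\eta^2\le C\eta\delta$ in that step. Therefore
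$$\frac{|x_T^\perp|}{x_T^\parallel}\le C\delta+\frac C{\eta T}\le C\delta,$$
where the last step uses $n\le d^{k-1}$. Hence $\mathcal E(x_T)\le C\delta^2$. ∎

## E Proof of Proposition 3

Here $\eta=1$, the radius $|x_0|$ is arbitrary, and $\nabla H(x)=A_x\bar W$. By (2) and Lemma 1, $|u_t|\le C\sqrt n$.

**The landscape.** Define the degree-zero homogeneous functions
$$J=\nabla H/\delta,\qquad\gamma=\langle J,\hat z\rangle=\frac{H(z)}{\delta|z|},\qquad q=|J|^2-\gamma^2.$$
By (D1), their derivatives of order $j\le3$ have operator norm at most $C|z|^{-j}$. W.o.p., uniformly over unit vectors $e$,
$$\tfrac1d\Delta\gamma=-k\gamma+o(1),\qquad\tfrac1d\Delta|J|^2\ge c-C|J|,\tag{10}$$
where $\Delta$ is the Laplacian.

For the first bound, direct differentiation gives
$$\Delta\gamma=k(k-1)\operatorname{tr}\bar W[e^{k-2}]/\delta-k(d+k-2)\gamma.$$
The trace is Gaussian with variance at most $\delta^2$. A net bounds it uniformly by $O_\prec(\delta\sqrt d)$.

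For the second bound, $\Delta|J|^2\ge2\|\nabla J\|_F^2-Cd|J|$. On $e^\perp$,
$$\nabla J=k(k-1)\bar W[e^{k-2}]/\delta-(k-1)\gamma I.$$
The squared Frobenius norm of its traceless part is $c/d$ times a chi-squared variable with order $d^2$ degrees of freedom. It is therefore at least $cd$, except with probability $e^{-cd^2}$. A net makes this uniform.

**Starting point.** Let $t_0$ be the first time that $|z_t|^2\ge dL^4$. Before $t_0$, (D2) shows that $|z_t|^2$ has drift at least $d$. Optional stopping gives $t_0\le L^5$ with probability $1-o(1)$.

Up to time $L^5$ the run uses at most $L^5$ examples. They contribute $o(\delta)$ to $\bar W$ in operator norm, and the other examples are independent of this part of the run. By (1),
$$\gamma(z_{t_0})=o(1),\qquad|J(z_{t_0})|^2=k+o(1).$$

**Part (a).** Put $a_t=\delta/|z_t|$ and $b_t=d/|z_t|^2$. After $t_0$, stop at time $T$, or earlier if $b_t>L^{-3}$ or $\sum_{j=t_0}^{t-1}b_j>L^2$.

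Let $\Psi$ be any of $\gamma$, $|J|^2$ and $\log|z|$. Taylor's formula and (D2) give
$$\mathbb E_t\Psi(z_{t+1})-\Psi(z_t)=\delta\langle\nabla\Psi,J\rangle(z_t)+\tfrac k2\Delta\Psi(z_t)+o(b_t).$$
Here the third-order error is $O(b_t^{3/2})$, and replacing $x_t$ by $z_t$ costs $O(\delta|u_t|/|z_t|^2)=o(b_t)$.

The increments of $\Psi$ are $o(1)$, with conditional variance at most $Cb_t(1/d+b_t)$. By Doob's inequality, the three stopped martingale parts are uniformly $o(1)$ with probability $1-o(1)$.

Since $\nabla J$ is symmetric and annihilates $z$, we have $|\langle\nabla|J|^2,J\rangle|\le Cq/|z|$. For a small constant $\epsilon>0$, (10) gives the following bounds.

| Function | Lower bound on its drift |
|---|---|
| $\gamma$ | $a_tq-b_t\big(\frac{k^2}2\gamma+o(1)\big)$ |
| $\psi=\gamma+\epsilon\lvert J\rvert^2$ | $b_t\big(\epsilon(c-C\lvert J\rvert)-\frac{k^2}2\gamma-o(1)\big)$ |
| $\log\lvert z\rvert+\epsilon\gamma$ | $a_t(\gamma+\epsilon q)+b_t$ |

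If one of these functions starts above a level and has nonnegative drift below it, then it never falls more than $o(1)$ below that level. To see this, sum its increments from the last time it was above the level.

The first row therefore gives $\gamma\ge-o(1)$. If $\psi<c_2\epsilon$, then $\gamma<c_2\epsilon$ and $|J|^2\le c_2+o(1)$. The second row is then nonnegative, provided the constant $c_2$ is small. Hence $\psi\ge c_2\epsilon/2$ throughout. Since $\psi\le2(\gamma+\epsilon q)+o(1)$, the third row is at least $c(a_t+b_t)$. So, for $t_0\le t'<t$ up to the stopping time,
$$\log\frac{|z_t|}{|z_{t'}|}\ge c\sum_{j=t'}^{t-1}(a_j+b_j)-C.\tag{11}$$

For $t'=t_0$ the left side is at most $CL$, because $|z_t-z_{t_0}|\le CT\sqrt d$. Thus $\sum(a_j+b_j)\le CL$ and $b_t\le CL^{-4}$, so there is no early stopping. Inequality (11) also gives $|z_j|\le C|z_t|$ for $t_0\le j\le t$. Therefore
$$(t-t_0)\,\delta/|z_t|\le C\sum_j a_j\le CL,$$
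which proves (a).

**Part (b).** Cover $[t_1,T]$ by $O(L^3)$ consecutive intervals, where the interval starting at $t$ has length $r=\lfloor t/L^2\rfloor$. By (a), both $\delta r$ and $L\sqrt{dt}$ are $o(|z_t|)$.

Let $y'=\nabla H(y)$ with $y(0)=z_t$. Near $z_t$, the field is bounded by $C\delta$ and is $C\delta/|z_t|$-Lipschitz. Over the interval, the sampling noise sums to at most $CL\sqrt{dr}$ w.o.p. The errors from $u$ and from discretization sum to $O(\sqrt n)$. Gronwall's inequality gives $|x_{t+j}-y(j)|\prec\sqrt{dt}$ for $j\le r$.

The field $\nabla H$ extends holomorphically, with bound $C\delta$, to the complex ball of radius $|z_t|/4$ around $z_t$. Indeed, $\sum_i y_i^2$ has real part at least $c|z_t|^2$ there. So $y$ is holomorphic on the disc of radius $2r$, where $|y-z_t|\le C\delta r$. By Cauchy's estimates, its Taylor polynomial of degree $\lceil L^2\rceil$ has error $o(1)$ on $[0,r]$. Let $E$ be the span of the coefficients of all these polynomials. ∎

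## F Proof of Theorem 2

Keep $\eta=1$. For the analysis only, define the *perturbed run* by adding $\Lambda^{1/2}\zeta_t$ to $G_t$ for $t\ge t_1$. The $\zeta_t$ are independent $N(0,I_d)$ vectors, and
$$\Lambda=L^{-8}(\theta\theta^\top+I/d).$$
Call a run *tame* at a time $t\ge t_1$ if $|z_t|\ge\delta t/L^2$ and $|m(z_t)|\le2L/\sqrt d$. At such a time,
$$\sqrt t/|z_t|\le L^{-5}d^{-1/2}.\tag{12}$$

The first lemma shows that the sampling noise can imitate the perturbation.

**Lemma 4.** *Fix $x_0$ and a sample satisfying (D1) and (D2), with or without the signal. The plain run $(x,z)$ and the perturbed run $(x',z')$ can be coupled so that the following holds with probability $1-o(1)$. They use the same indices before $t_1$. If either is tame throughout $[t_1,T]$, then $|x_t-x_t'|+|z_t-z_t'|\le\sqrt t$ throughout $[t_1,T]$.*

*Proof.* We steer the plain run by slightly biasing its indices. Stop steering when $|z_t-z_t'|>L^{-3}\sqrt t$, when neither run is tame, or when a perturbation has exceeded $\sqrt d$ in norm. W.o.p. the last event does not occur.

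Before stopping, $|x_t-x'_t|\le CL^{-3}\sqrt t$. Thus $|\hat x_t-\hat x'_t|\le C/(L\delta\sqrt t)$, and both iterates have $|m|\le3L/\sqrt d$. For large $C_*$ we have $(3L/\sqrt d)^{k-2}\le\delta$. By (1) and (D1),
$$v_t=\nabla H(x_t')-\nabla H(x_t)\qquad\text{satisfies}\qquad|v_t|\le C/(L\sqrt t).$$

Let the steered run draw index $i$ with probability
$$\tfrac1n\Big(1+\big\langle\Sigma_{\hat x_t}^{-1}v_t,\ A_{x_t}Y_i-\nabla H(x_t)\big\rangle\Big).$$
These numbers sum to one, and they are positive because $|v_t|\sqrt d=o(1)$. The bias shifts the mean step by exactly $v_t$. Its chi-squared divergence from the uniform law is at most $C|v_t|^2$. So this index can be coupled to the uniform index of the perturbed run with mismatch probability at most $C|v_t|$.

Now $z_t-z_t'$ is a martingale until stopping. Its increments have conditional second moment at most
$$C\big(d|v_t|+d|\hat x_t-\hat x'_t|^2+\operatorname{tr}\Lambda\big)\le CL^{-8},$$
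where we used $t\ge nL^{14}\ge d^2L^{14}$. Apply Doob's inequality on each of the $O(L)$ dyadic time ranges. The probability that the martingale ever exceeds $L^{-3}\sqrt t$ is $O(1/L)$.

By the chain rule and convexity, the steered index sequence has relative entropy at most $\sum_tC/(L^2t)=O(1/L)$ with respect to the uniform sequence. By Pinsker's inequality, the steered run can be coupled to equal a plain run with probability $1-o(1)$. ∎

**Lemma 5.** *Suppose a randomized procedure adaptively observes finitely many linear functionals of a Gaussian vector with identity covariance. Let $\Pi$ be the projection onto their span. For every $\epsilon>0$, the transcripts under means $0$ and $h$ are within total variation $\mathbb P_0(|\Pi h|>\epsilon)+\epsilon/2$.*

*Proof.* By Gram–Schmidt, we may assume the functionals $f_1,f_2,\dots$ are predictable and orthonormal. Given the past, observation $j$ has law $N(0,1)$ or $N(\langle f_j,h\rangle,1)$. Stop just before $\sum_j\langle f_j,h\rangle^2$ would exceed $\epsilon^2$. The stopped transcripts have relative entropy at most $\epsilon^2/2$, and Pinsker's inequality finishes the proof. ∎

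**The null run is spread out relative to $\theta$.** Take the plain null run and its subspace $E$ from Proposition 3. Define
$$E_i=E+\operatorname{span}\{x_t:t<t_1,\ i_t=i\}.$$
W.o.p. each index occurs $O_\prec(1)$ times before $t_1$, so $\dim E_i\prec1$. Let $\theta_i$ be the projection of $\theta$ onto $E_i$.

The null run and these subspaces have a jointly rotation-invariant law. So, with probability $1-o(1)$, for all $i$ and all $t\le T$,
$$|m(x_t)|,\ |m(z_t)|\le L/\sqrt d,\qquad|\theta_i|\prec d^{-1/2}.$$
Moreover, for $t\ge t_1$,
$$|\langle\theta-\theta_i,x_t\rangle|\le\frac L{\sqrt d}\operatorname{dist}(x_t,E_i)\prec\sqrt t.$$

In particular, the plain null run is tame. By Lemma 4 and (12), the perturbed null run is also tame, and $|m(x_t')|\le(1+o(1))L/\sqrt d$. The numbers $p_t=\langle\theta-\theta_{i_t},\hat x'_t\rangle$ satisfy
$$p_t=0\quad(t<t_1),\qquad p_t^2\prec\frac n{dt}\quad(t\ge t_1).\tag{13}$$

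**The perturbed run cannot detect the signal.** This run adaptively observes linear functionals of the Gaussian vector $((Y_i),(\zeta_t))$. The signal changes the mean of that vector from $0$ to $h=((\Theta),(0))$.

Define symmetric tensors $V_i$ by
$$V_i[x^k]=\langle\theta_i,x\rangle^k+k\langle\theta_i,x\rangle^{k-1}\langle\theta-\theta_i,x\rangle.$$
Then $\|V_i\|_F^2\prec d^{-(k-1)}$, and
$$(\Theta-V_i)[x^k]=\sum_{j=2}^k\binom kj\langle\theta-\theta_i,x\rangle^j\langle\theta_i,x\rangle^{k-j}.$$
Differentiate, and use $|\theta_i|,|p_t|\prec d^{-1/2}$. This gives
$$R_t:=A_{x'_t}(\Theta-V_{i_t})=c_t\theta+O_\prec\big(|p_t|d^{-(k-1)/2}\big),\qquad|c_t|\prec|p_t|d^{-(k-2)/2}.$$
Thus $R_t=0$ for $t<t_1$, and $|\Lambda^{-1/2}R_t|^2\prec p_t^2d^{-(k-2)}$ afterwards.

The vector $h'=((V_i),(\Lambda^{-1/2}R_t))$ agrees with $h$ on every observed functional, so $\Pi h=\Pi h'$. By (13), with null probability $1-o(1)$,
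$$|\Pi h|^2\le|h'|^2\prec\frac n{d^{k-1}}\Big(1+\sum_{t\le T}\frac1t\Big)\prec\frac n{d^{k-1}}.$$
For large $C_*$ this gives $|\Pi h|=o(1)$. By Lemma 5, the perturbed runs with and without the signal are within total variation $o(1)$.

**Return to the plain run.** With probability $1-o(1)$, the perturbed run with the signal is therefore tame and has $|m(x'_t)|\le(1+o(1))L/\sqrt d$ for all $t\le T$. Apply Lemma 4 to the sample with the signal. By (12), the plain run satisfies $|m(x_t)|\le2L/\sqrt d$ for all $t\le T$. ∎

## G Proof of Proposition 1

Rescale so that $|x_0|=1$, and take $\eta=d^{-2k}$ and $T=d^{3k}$. Let $\tilde z_t=x_0+\eta\sum_{j<t}\nabla H(x_j)$. By Lemma 1 and Azuma's inequality, w.o.p. $|x_t-\tilde z_t|\le1/d$ for all $t\le T$. With probability $1/2-o(1)$, $a=x_0^\parallel\ge1/(L\sqrt d)$.

Let $\bar z_0=x_0$ and $\bar z_{t+1}=\bar z_t+\eta A_{\bar z_t}\bar W$. For large $C_*$ and $\eta t\le L^k/\lambda$, we have $|\bar z_t-x_0|\le L^{-3}$. Rotation invariance gives $\bar z_t^\parallel=a(1+o(1))$.

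Put $h_t=\tilde z_t-\bar z_t$. While $h_t\in\mathcal C$ and $h_t^\parallel\le1/(4k)$,
$$h_{t+1}-h_t=\eta A_{x_t}\Theta+O\big(\eta\delta(a+h_t^\parallel)\big),\qquad m(x_t)\ge c(a+h_t^\parallel).$$
Since $\delta=o(a^{k-2})$, this increment lies in $\mathcal C$, with parallel part at least $c\eta(a+h_t^\parallel)^{k-1}$. So $h_t^\parallel$ reaches $1/(4k)$ while $\eta t\le Ca^{2-k}\le L^k/\lambda$.

From then on, induction gives $m(x_t)\ge c$, $\nabla H(x_t)\in\mathcal C$ and $\nabla H(x_t)^\parallel\ge c$. The last paragraph of Appendix D, with $x_t$ in place of $x_{t+w+1}$, gives $\mathcal E(x_T)\le C\delta^2$. ∎
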